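# Worst-case quality of semidefinite bounds for equidistant double- and multi-row facility layout problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-row equidistant facility layout problem, $d$ departments of unit length are placed in $m$ rows so as to minimize a weighted sum of horizontal distances. Anjos, Fischer and Hungerländer proposed a semidefinite relaxation in ordering variables that includes all triangle inequalities. They reported gaps below 1% on double-row instances with as many as 50 departments. We show that the worst-case ratio between the optimal cost and this bound is unbounded for every fixed number of rows, including one and two. The proof rests on an explicit formula that turns any metric of negative type into a feasible solution. It transfers integrality gaps of the Goemans–Linial relaxation of uniform sparsest cut to layout, with a loss of a factor 11 and a polynomial increase in size. A second construction gives a ratio of $\Omega(m)$ with $2m$ departments, and a rounding argument bounds the ratio by $O(m+\sqrt{\log d})$. Combined with a sparsest cut gap from a recent preprint, these results determine the worst-case ratio up to a factor $O((\log\log d)^3)$ for infinitely many $d$ and all $m\le d/2$. For every fixed $t$, the ratio remains unbounded after adding all valid inequalities that involve at most $t$ departments and spaces.

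## 1 Introduction

Row layout problems ask how machines or other departments should be placed along the path of a material handling device. In the Multi-Row Equidistant Facility Layout Problem (MREFLP) there are $d$ departments of unit length, $m$ rows and pairwise weights $w_{ij}\ge0$. Some optimal layout lies on the integer grid [2, Theorem 1], so the optimal cost is

$$\mathrm{OPT}=\min\Big\{\sum_{i<j}w_{ij}|\alpha(i)-\alpha(j)| \;:\; \alpha\colon[d]\to\mathbb Z,\ \ |\alpha^{-1}(p)|\le m\text{ for all }p\Big\},$$

where $[d]=\{1,\dots,d\}$. The cases $m=1$ and $m=2$ are the single-row problem (SREFLP) and the double-row problem (DREFLP). Semidefinite programming (SDP) gives very tight bounds on the benchmark instances of these problems. We study how much of this tightness can be guaranteed.

**Single-Row Layout.** The (SREFLP) is the weighted minimum linear arrangement problem. Anjos, Kennings and Vannelli [3] introduced an SDP relaxation with one vector for each pair of departments, representing their relative order. It was strengthened by triangle inequalities in [4]; see also [15].

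Worst-case analyses have considered a smaller relaxation, which has one vector per department and spreading constraints. Its integrality gap is $O(\sqrt{\log d}\log\log d)$ [8, 12]. Devanur, Khot, Saket and Vishnoi [9] derived a lower bound of $\Omega(\log\log d)$ for it from their sparsest cut instance, and this is the closest precedent for our work. Their solution supplies no ordering vectors, so it gives no gap for the relaxation of [4]. We know of no published superconstant lower bound for that relaxation. An upper bound of $O(\sqrt{\log d})$ follows from [1] and a recent preprint of Janfaza and Qaempanah [16].

**Multi-Row Layout.** Anjos, Fischer and Hungerländer [2] extended the ordering relaxation to the (MREFLP) by adding spaces and allowing $m$ departments to share a column. Let $G_m(d)$ be the worst ratio between OPT and their strongest relaxation over instances with at most $d$ departments. Let $\Gamma(\nu)$ be the integrality gap of the Goemans–Linial relaxation of uniform sparsest cut on $\nu\ge2$ vertices. We prove

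$$G_m(m\nu^4)\ge\frac{\Gamma(\nu)}{11},\qquad G_m(2m)=\Omega(m),\qquad G_m(d)=O\big(m+\sqrt{\log d}\big).$$

Since $\Gamma$ is unbounded [9], no constant guarantee holds even for the (DREFLP). With the bound on $\Gamma$ from the preprint [19], we obtain

$$G_m(d)=\Omega\Big(m+\frac{\sqrt{\log d}}{(\log\log d)^3}\Big)$$

for infinitely many $d$ and all $m\le d/2$. Both constructions have versions that withstand all valid inequalities on a bounded number of departments and spaces.

**A Toy Example.** Given a metric $\rho$ of negative type, our main construction assigns to the statement "$k$ lies between $i$ and $j$" the value

$$\frac{\rho_{ij}}{\rho_{ij}+\rho_{ik}+\rho_{jk}}.$$

For $\rho_{12}=\rho_{23}=1$ and $\rho_{13}=2$, departments 1, 2 and 3 take the middle position with values $\frac14,\frac12,\frac14$. These values come from a random layout, as they do for every $\ell_1$ metric. The gap arises because they extend to a feasible SDP solution even when $\rho$ is far from $\ell_1$.

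**Outline.** Section 2 recalls the relaxation and derives its metric structure. Section 3 gives the transfer from sparsest cut, and Section 4 the lower bound that grows with $m$. Section 5 proves the upper bound and combines the results. Section 6 concludes.

## 2 The structure of feasible solutions

### 2.1 The relaxation

Let $c$ be the number of columns used in [2], with $c=d$ if $m=1$. Our proofs use only $cm\ge d$. Put $n=cm$, and let $S=\{d+1,\dots,n\}$ be the spaces. In a layout, the variable $x_{ij}$ is $1$ if $i$ lies strictly left of $j$, and $-1$ otherwise.

We write the matrix variable of [2] as the Gram matrix of unit vectors $x_0$ and $x_{ij}$, $i\ne j\in[n]$, where $x_0$ represents the constant 1. For unit vectors put

$$\delta(u,v)=\tfrac14\|u-v\|^2=\tfrac12(1-\langle u,v\rangle).$$

The constraints, for distinct $i,j,k$, are

$$\|x_{ij}+x_{jk}-x_{ik}\|=1,\tag{1}$$

$$\langle x_0+x_{ij},\,x_0+x_{ji}\rangle=0,\tag{2}$$

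$$\sum_{j\ne i}(x_{ij}+x_{ji})=-2(m-1)x_0,\tag{3}$$

$$\delta\text{ satisfies the triangle inequality on all the vectors }\pm x_0,\ \pm x_{ij}.\tag{4}$$

In addition there are symmetry-breaking constraints. These are $x_{21}=-x_0$ and, for $i,j\in S$,

$$\begin{aligned}
&x_{ij}=x_0\ \text{ if } i+m\le j,\qquad x_{ij}=-x_0\ \text{ if } j<i,\\
&\langle x_0-x_{ij},x_0-x_{ki}\rangle=\langle x_0-x_{ij},x_0-x_{kj}\rangle=0\ \text{ if } j=i+m-1,\ k\in[d],\\
&\langle x_0-x_{ij},x_0+x_{ik}\rangle=0\ \text{ if } i<k<j<i+m.
\end{aligned}\tag{5}$$

The objective is to minimize $\sum_{i<j\le d}w_{ij}D_{ij}$, where

$$mD_{ij}=\frac n2+\frac14\sum_{k\ne i,j}\big(\langle x_{ik},x_{kj}\rangle+\langle x_{jk},x_{ki}\rangle\big)+\frac{m-1}2\langle x_0,x_{ij}+x_{ji}\rangle.\tag{6}$$

This is relaxation (65) of [2], called $(\mathrm{SDP}_{\mathrm{full}})$ when $m=2$. Our (1)–(4) are their (41), (46), (59) and (48). Their (59) consists of the inner products of (3) with all $x_{kl}$, which is equivalent to (3) because $x_0=-x_{21}$.

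In our examples $m$ divides $d$, and the spaces are *parked*. This means that they fill the last columns in increasing order, and every $x_{ij}$ involving a space equals $\pm x_0$ accordingly. Parked spaces satisfy (5).

For $t\ge0$, let $(\mathrm{SDP}_t)$ be the relaxation with the following additional requirement. For every $T\subseteq[n]$ with $|T|\le t$, the Gram matrix of $x_0$ and the $x_{ij}$, $i,j\in T$, is a convex combination of the corresponding matrices of integer feasible solutions. Equivalently, we add all valid linear inequalities that involve at most $t$ departments and spaces.

Let $G_{m,t}(d)$ be the least $G$ such that OPT is at most $G$ times the value of $(\mathrm{SDP}_t)$ on every instance with at most $d$ departments. Thus $G_m=G_{m,0}\ge G_{m,t}$.

### 2.2 A metric property of the relaxed distances

Set $x_{ii}=-x_0$ and $D_{ii}=0$. Let $a_{ij}=\delta(x_{ij},-x_{ji})$, which represents the event that $i$ and $j$ share a column. By (2) and (3),

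$$a_{ij}=-\tfrac12\langle x_0,x_{ij}+x_{ji}\rangle\ge0,\qquad \sum_{j\ne i}a_{ij}=m-1.\tag{7}$$

For $i\in[d]$ write $B(i,r)=\{j\in[d]:D_{ij}\le r\}$.

**Theorem 1** *Unit vectors satisfying (1)–(4) have the following properties.*

1. *$D_{ij}=\frac1m\sum_{k\in[n]}\delta(x_{ki},x_{kj})$. In particular, $D$ is a semimetric.*
2. *$|B(i,r)|\le1+\frac{m-1}{1-r}$ for $0\le r<1$. In particular, $|B(i,r)|\le m$ for $r<1/m$.*
3. *$|B(i,r)|\le12mr$ for $r\ge1$.*

**Proof.** Put $y_{ij}=(x_0+x_{ij})/2$, so that $y_{ii}=0$ and $\|y_{ij}\|^2=\langle y_{ij},x_0\rangle$. Expanding the inner products and using (7) shows that (6) is the same as

$$mD_{ij}=m(1-a_{ij})+\sum_k\big(\langle y_{ik},y_{kj}\rangle+\langle y_{jk},y_{ki}\rangle\big).\tag{8}$$

Moreover,

$$\langle y_{pr}-y_{pq},\,y_{pr}-y_{qr}\rangle=0\qquad\text{for all }p,q,r\in[n].\tag{9}$$

For distinct indices this is (1), for $p=r\neq q$ it is (2), and otherwise one factor vanishes.

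*Proof of 1.* Equation (9) for $(i,k,j)$ gives $\langle y_{ik},y_{kj}\rangle=\langle y_{ij},y_{ik}+y_{kj}-x_0\rangle$. Let $z_i=\sum_ky_{ki}$. By (3), $\sum_ky_{ik}=(n-m)x_0-z_i$, so

$$\sum_k\langle y_{ik},y_{kj}\rangle=\langle y_{ij},z_j-z_i-mx_0\rangle.$$

Since $\langle y_{ij}+y_{ji},x_0\rangle=1-a_{ij}$, equation (8) becomes $mD_{ij}=\langle y_{ij}-y_{ji},z_j-z_i\rangle$. Adding (9) for $(k,i,j)$ and $(k,j,i)$ yields

$$\langle y_{ij}-y_{ji},\,y_{kj}-y_{ki}\rangle=\|y_{kj}-y_{ki}\|^2=\delta(x_{ki},x_{kj}).$$

Summing over $k$ proves the formula, and (4) gives the triangle inequality.

*Proof of 2.* The triangle inequality with middle point $-x_0$ says that any two $y$-vectors have a non-negative inner product. Hence $D_{ij}\ge1-a_{ij}$ by (8). Now (7) gives $(|B(i,r)|-1)(1-r)\le m-1$.

*Proof of 3.* Let $p,q,k$ be distinct. By (9) and Pythagoras, $\delta(x_{pq},x_{qk})=\delta(x_{pq},x_{pk})+\delta(x_{pk},x_{qk})$. By (4),

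$$1=\delta(x_{pq},-x_{pq})\le\delta(x_{pq},x_{qk})+\delta(x_{qk},x_{qp})+a_{pq},$$

$$\delta(x_{pk},x_{qk})\le a_{pk}+\delta(x_{kp},x_{kq})+a_{qk}.$$

Together these give

$$\delta(x_{pq},x_{pk})+\delta(x_{qp},x_{qk})+\delta(x_{kp},x_{kq})\ge1-a_{pq}-a_{pk}-a_{qk}.$$

Let $s=|B(i,r)|$. We may assume $s\ge6m$. Summing over all triples in the ball, and using part 1 and (7), we get

$$s^2mr\ \ge\sum_{\{p,q\}\subseteq B(i,r)}mD_{pq}\ \ge\ \binom s3-(s-2)\frac{s(m-1)}2=\frac{s(s-2)(s-3m+2)}6\ \ge\ \frac{s^3}{12}.\qquad\square$$

## 3 A lower bound for every number of rows

A metric $\rho$ is of *negative type* if $\rho_{ij}=\|u_i-u_j\|^2$ for some Euclidean vectors $u_i$. For $t\ge2$, let $\Gamma_t(\nu)$ be the supremum of

$$\Big(\min_{\emptyset\ne A\subsetneq[\nu]}\frac{\sum_{i\in A,\,j\notin A}w_{ij}}{|A|(\nu-|A|)}\Big)\Big/\Big(\frac{\sum_{i<j}w_{ij}\rho_{ij}}{\sum_{i<j}\rho_{ij}}\Big).\tag{10}$$

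The supremum runs over non-zero weights $w\ge0$ and over metrics $\rho$ of negative type on $[\nu]$ in which any $t$ points embed isometrically into $\ell_1$. Allowing zero distances would not change it, since one can add a small constant to all distances. The Goemans–Linial gap is $\Gamma=\Gamma_2$.

**Theorem 2** *For all $m\ge1$, $t\ge0$ and $\nu\ge2$,*

$$G_{m,t}(m\nu^4)\ge\tfrac1{11}\,\Gamma_{t+2}(\nu).$$

*In particular, $G_m(m\nu^4)\ge\Gamma(\nu)/11$.*

### 3.1 Ordering vectors from a metric

The following lemma is the main tool. The proof of part 2 adapts the usual argument for the Steinhaus (biotope) transform of a metric, see [10]. The proof of part 3 combines the idea of min-wise hashing [6] with the reflected Gray code order.

**Lemma 3** *Let $\rho$ be a metric of negative type on a finite set $V$. There are unit vectors $v_{ij}=-v_{ji}$, $i\ne j\in V$, with*

$$\langle v_{ij},v_{kl}\rangle=\frac{\rho_{il}+\rho_{jk}-\rho_{ik}-\rho_{jl}}{\rho_{il}+\rho_{jk}+\rho_{ik}+\rho_{jl}}.\tag{11}$$

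*They have the following properties.*

1. *For distinct $i,j,k$, we have $\delta(v_{ki},v_{kj})=\rho_{ij}/(\rho_{ij}+\rho_{ik}+\rho_{jk})$ and $\|v_{ij}+v_{jk}+v_{ki}\|=1$.*
2. *The function $\delta$ satisfies the triangle inequality on the vectors $v_{ij}$.*
3. *If $T\subseteq V$ embeds isometrically into $\ell_1$, there is a random linear order of $T$ whose ordering variables $\sigma_{ij}\in\{\pm1\}$ satisfy $\mathbb E\,\sigma_{ij}\sigma_{kl}=\langle v_{ij},v_{kl}\rangle$.*

**Proof.** The denominator in (11) is at least $\rho_{ij}>0$. Write $\rho_{ij}=\|u_i-u_j\|^2$ and $g_{ij}=\|u_i\|^2+\|u_j\|^2$. The numerator equals $2\langle u_i-u_j,u_k-u_l\rangle$, and the denominator equals $2(g_{ij}+g_{kl}-\langle u_i+u_j,u_k+u_l\rangle)$. Their quotient is therefore

$$\int_0^\infty\langle u_i-u_j,u_k-u_l\rangle\cdot e^{-sg_{ij}}e^{-sg_{kl}}\cdot e^{s\langle u_i+u_j,\,u_k+u_l\rangle}\,ds.$$

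View the three factors as matrices indexed by $(i,j)$ and $(k,l)$. The first two are Gram matrices, and the third is the entrywise exponential of a Gram matrix. By the Schur product theorem the integral is positive semidefinite, so the vectors exist. Taking $(k,l)=(i,j)$ and $(k,l)=(j,i)$ gives $\|v_{ij}\|=1$ and $v_{ji}=-v_{ij}$.

*Proof of 1.* The formula for $\delta$ follows by substitution. Its three values on a triple sum to 1, so

$$\langle v_{ij},v_{ik}\rangle+\langle v_{ji},v_{jk}\rangle+\langle v_{ki},v_{kj}\rangle=1.$$

Hence $\|v_{ij}+v_{jk}+v_{ki}\|^2=3-2=1$.

*Proof of 2.* For ordered pairs $a=(i,j)$ and $b=(k,l)$, put $R(a,b)=\rho_{ik}+\rho_{jl}$ and $\bar a=(j,i)$. Then $R$ is a metric with $R(\bar a,\bar b)=R(a,b)$, and

$$\delta(v_a,v_b)=\frac{R(a,b)}{R(a,b)+R(a,\bar b)}.$$

Given pairs $a,b,e$, let $p=R(a,b)$, $q=R(b,e)$ and $r=R(a,\bar e)$. The triangle inequality for $R$ gives

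$$R(a,e)\le p+q,\qquad R(a,\bar b)\le r+q,\qquad R(b,\bar e)\le p+r.$$

Consequently

$$\delta(v_a,v_e)\le\frac{p+q}{p+q+r}\le\frac p{p+R(a,\bar b)}+\frac q{q+R(b,\bar e)}=\delta(v_a,v_b)+\delta(v_b,v_e).$$

*Proof of 3.* An $\ell_1$ metric is a non-negative combination of cut semimetrics [10], and (11) is invariant under scaling. So we may assume $\rho_{ij}=\mathbb E|f(i)-f(j)|$ for a random $f\colon T\to\{0,1\}$.

Take independent copies $f_1,f_2,\dots$ of $f$ and independent uniform signs $\xi_1,\xi_2,\dots$. Order $T$ in decreasing lexicographic order of the sequences

$$\Big(\xi_sf_s(i)\prod_{r<s}(-1)^{f_r(i)}\Big)_{s\ge1}.$$

Let $\tau$ be the first index with $f_\tau(i)\ne f_\tau(j)$, which is almost surely finite. Then

$$\sigma_{ij}=\xi_\tau\,(f_\tau(i)-f_\tau(j))\prod_{r<\tau}(-1)^{f_r(i)}.$$

After averaging over the signs, $\sigma_{ij}\sigma_{kl}$ contributes only when both pairs are first separated at the same index. Define $\chi=(-1)^{f(i)+f(k)}$ if $f$ separates neither pair, and $\chi=0$ otherwise. Then $|\mathbb E\chi|<1$, and summing over the common index gives

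$$\mathbb E\,\sigma_{ij}\sigma_{kl}=\frac{\mathbb E\,(f(i)-f(j))(f(k)-f(l))}{1-\mathbb E\chi}.$$

The numerator is half the numerator of (11). The number of pairs among $ik,il,jk,jl$ separated by $f$ is $0$, $2$ or $4$ according as $\chi=1$, $0$ or $-1$. Hence $1-\mathbb E\chi$ is half the denominator of (11). $\square$

### 3.2 Layout instances from sparsest cut instances

The values in Lemma 3.1 can be large when $k$ is close to $i$ and $j$. We make such $k$ rare by taking many slightly separated copies of the sparsest cut instance.

**Proof.** (of Theorem 2) Let $w,\rho$ be admissible for $\Gamma_{t+2}(\nu)$, with value $\gamma>0$ in (10), and put $\varepsilon=1/\gamma$.

*Normalization.* Scale $\rho$ so that $\nu^{-2}\sum_{i,j}\rho_{ij}=1$, and scale $w$ so that the minimum in (10) is $2/\nu^2$. Then $\sum_{i<j}w_{ij}\rho_{ij}=\varepsilon$.

Now replace each weight by $\min\{w_{ij},\frac12\}$. Every cut still has weight at least $2|A|(\nu-|A|)/\nu^2$, because this number is at most $\frac12$. Integrating over threshold cuts, we obtain for every $f\in\mathbb R^\nu$

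$$\frac1{\nu^2}\sum_{i,j}|f_i-f_j|\le\sum_{i<j}w_{ij}|f_i-f_j|,\qquad\text{while}\qquad\sum_{i<j}w_{ij}\rho_{ij}\le\varepsilon.\tag{12}$$

Fix $i$, let $f_k=\rho_{ik}$, and let $M$ be the mean of $f$. From $\rho_{kl}\le f_k+f_l$ we get $M\ge\frac12$. From $|f_k-f_l|\le\rho_{kl}$ and (12) we get

$$\frac1\nu\sum_k(M-f_k)_+=\frac1{2\nu}\sum_k|M-f_k|\le\frac\varepsilon2.$$

The term $k=i$ shows that $\varepsilon\ge1/\nu$. Averaging the inequality $M/(f_k+\varepsilon)\le1+(M-f_k)_+/\varepsilon$ gives

$$\frac1\nu\sum_k\frac1{\rho_{ik}+\varepsilon}\le3.\tag{13}$$

*The instance.* Let $L=\nu^3$, $V=[\nu]\times[L]$ and $N=|V|=\nu^4$. Define

$$\rho'_{(i,a),(j,b)}=\rho_{ij}+\varepsilon\,\mathbf 1[a\ne b].$$

This is a metric of negative type, and any $t+2$ of its points embed into $\ell_1$. Define weights $w'$ by giving $\{(i,a),(j,a)\}$ the weight $w_{ij}/L$, giving $\{(i,a),(i,b)\}$ the weight $2/(\nu L^2)$, and giving all other pairs weight zero. Summing over unordered pairs,

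$$\sum w'_{pq}\le\frac{\nu(\nu-1)}4+1\le\frac{\nu^2}2,\qquad\sum w'_{pq}\rho'_{pq}\le2\varepsilon.\tag{14}$$

Replace each $p\in V$ by a group of $m$ departments. Pairs within a group get weight $N$. Between groups $p$ and $q$, one pair gets weight $w'_{pq}$ and the others get zero. Number the departments so that 1 and 2 belong to different groups $p_1$ and $p_2$.

*The optimal cost.* A layout that splits a group costs at least $N$. Any other layout defines an injection $\alpha\colon V\to\mathbb Z$. Average the inequality

$$|\alpha(i,a)-\alpha(j,b)|\le|\alpha(i,a)-\alpha(j,a)|+|\alpha(j,a)-\alpha(j,b)|$$

over all $i,j,a,b$, and apply (12) for each $a$. This shows that the cost is at least $N^{-2}\sum_{p,q}|\alpha(p)-\alpha(q)|$. The latter is smallest for consecutive positions, so

$$\mathrm{OPT}\ge\frac{N^2-1}{3N}.\tag{15}$$

*A feasible solution.* Apply Lemma 3 to $\rho'$ and put $x_0=v_{p_1p_2}$. Park the spaces, and regard each column of spaces as a further group $q$. Set $v_{pq}=-v_{qp}=x_0$ whenever $p$ is in $V$ or is an earlier column of spaces. For $i$ in group $p$ and $j$ in group $q$, define

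$$x_{ij}=\begin{cases}v_{pq},&p\ne q,\\-x_0,&p=q.\end{cases}$$

Constraints (2), (3), (5) and $x_{21}=-x_0$ are immediate, and (4) is Lemma 3.2. For (1) there are three cases.

- If two indices lie in the same group, the vector in (1) is $\pm x_0$.
- If the groups are distinct and belong to $V$, use Lemma 3.1.
- If the groups are distinct and one consists of spaces, the two terms involving the rightmost group of spaces cancel. A unit vector remains.

Now let $T\subseteq[n]$ with $|T|\le t$. Apply Lemma 3.3 to $p_1$, $p_2$ and the groups in $V$ that meet $T$. Reverse the random order whenever $p_2$ precedes $p_1$, which changes no product of two ordering variables. Then append the remaining groups and the spaces. The resulting random integer solution has the required moments on $T$. Hence our solution is feasible for $(\mathrm{SDP}_t)$.

*Its value.* By Theorem 1.1, $D_{ij}=0$ within a group. Let $i$ and $j$ lie in distinct groups $p,q\in V$. These two groups contribute $\delta(-x_0,v_{pq})+\delta(v_{qp},-x_0)=1$ to $D_{ij}$, and the spaces contribute zero. Thus

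$$D_{ij}=1+\sum_{r\in V\setminus\{p,q\}}\frac{\rho'_{pq}}{\rho'_{pq}+\rho'_{pr}+\rho'_{qr}}.$$

At most $\nu-1$ points $r$ have the same second coordinate as $p$, and we bound their terms by 1. Every other term is at most $\rho'_{pq}/(2\rho'_{pr})$. By (13), $D_{ij}\le\nu+\frac32N\rho'_{pq}$.

By (14) and $\varepsilon\ge1/\nu$, the objective value is at most

$$\tfrac12\nu^3+3N\varepsilon\le\tfrac72N\varepsilon.$$

Since $N\ge16$, comparison with (15) gives a ratio of at least $\frac2{21}\cdot\frac{255}{256}\,\gamma>\gamma/11$. $\square$

## 4 A lower bound that grows with the number of rows

The column capacity causes a second gap, which already occurs for a path.

**Theorem 4** *Consider $m$ rows and $2m$ departments, with $w_{i,i+1}=1$ for $i\in[m]$ and all other weights zero. Then $\mathrm{OPT}=1$, while for every fixed $t$ the value of $(\mathrm{SDP}_t)$ is $O(1/m)$. Hence $G_{m,t}(2m)=\Omega(m)$, with a constant depending only on $t$.*

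The solution will almost place the whole path in one column. As in Grigoriev's knapsack lower bound [14], we describe it by a linear functional that is non-negative on squares of low degree. We obtain the functional by perturbing a probability distribution.

Fix an integer $h\ge1$. Let $P_k$ be the space of real functions of degree at most $k$ on $\{\pm1\}^{4h}$, with the maximum norm. Put $\ell(\sigma)=\sum_b\sigma_b$. All implied constants in this section depend only on $h$.

**Lemma 5** *Let $\ell(\sigma^*)=0$, and let $\ell'(\sigma)=\sum_b\beta_b\sigma_b$ with $|\beta_b-1|\le\eta$ for all $b$. If $\eta$ is sufficiently small in terms of $h$, there is a linear functional $E$ on $P_{2h}$ such that*

1. *$E(1)=1$ and $E(\ell'g)=0$ for all $g\in P_{2h-1}$;*
2. *$E(f^2)\ge0$ for all $f\in P_h$;*
3. *$|E(f)-f(\sigma^*)|\le O(\eta)\|f\|$ for all $f\in P_{2h}$.*

**Proof.** Let $H=\{\sigma:\ell(\sigma)=0\}$, and let $U$ denote the average over $H$. We write monomials in the 0/1 variables $(1+\sigma_b)/2$.

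Multiplication by $\ell$ is injective on $P_{2h-1}$. Indeed, if $\ell g=0$, then $g$ vanishes at all points with fewer than $2h$ positive coordinates. Evaluating at the support of a minimal monomial shows that $g=0$. Since $\ell$ vanishes on $H$, the map $(\lambda,g)\mapsto\lambda+\ell g$ from $\mathbb R\times P_{2h-1}$ to $P_{2h}$ is injective as well. For small $\eta$, the map $(\lambda,g)\mapsto\lambda+\ell'g$ therefore has a left inverse $K$ of norm $O(1)$.

For $\theta\in[0,1]$ put $E_0(f)=(1-\theta)f(\sigma^*)+\theta U(f)$. The functional

$$\varphi(\lambda,g)=E_0(\ell'g)=E_0((\ell'-\ell)g)$$

has norm $O(\eta)$, uniformly in $\theta$. Thus $E=E_0-\varphi\circ K$ satisfies property 1, and $\|E-E_0\|=O(\eta)$.

Let $W$ be the span of the monomials of degree exactly $h$. The inclusion matrix of the $h$-subsets versus the $2h$-subsets of a $4h$-set has rank $\binom{4h}h$ [13]. So no non-zero element of $W$ vanishes on $H$, and $U(f_1^2)\ge\Omega(1)\|f_1\|^2$ for $f_1\in W$.

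It follows that $(f_1,g)\mapsto f_1+\ell g$ is an injection from $W\times P_{h-1}$ to $P_h$. It is a bijection because the dimensions agree, and for small $\eta$ the same holds with $\ell'$ in place of $\ell$. Writing $f=f_1+\ell'g$ and using property 1, we obtain

$$E(f^2)=E(f_1^2)\ge\big(\Omega(\theta)-O(\eta)\big)\|f_1\|^2.$$

Taking $\theta$ to be a sufficiently large constant multiple of $\eta$ gives properties 2 and 3. $\square$

**Proof.** (of Theorem 4) The $m+1$ departments of the path do not fit into one column, and there is a two-column layout of cost 1. Hence $\mathrm{OPT}=1$ and the relaxation has value at most 1, so we may assume that $m$ is large.

Let $h=\max\{t,6\}$. Divide the path into $2h$ subpaths, and the other $m-1$ departments into $2h$ sets, in both cases as evenly as possible. Call these $4h$ sets *blocks*. Let $n_b$ be the size of block $b$, and let $b(i)$ be the block of department $i$. Then $b(1)=b(2)$.

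Apply Lemma 5 with $\beta_b=2hn_b/m$ and $\eta=O(1/m)$, taking $\sigma^*$ to be $-1$ exactly on the blocks of the path. For $i,j\in[d]$ define the function

$$x_{ij}(\sigma)=\tfrac12(1-\sigma_{b(i)})(1+\sigma_{b(j)})-1.$$

Put $x_0=1$ and park the spaces. Since $(f,g)\mapsto E(fg)$ is positive semidefinite on $P_h$, we may regard these functions as vectors.

Consider at most $h$ departments and spaces. The indicator of any sign assignment to the blocks they meet belongs to $P_h$ and equals its own square. So $E$ defines a probability distribution on these assignments. Each assignment places the chosen departments in two columns. Since $m\ge h+2$, it extends to an integer feasible solution in which departments 1 and 2 share a column.

This proves the additional requirement of $(\mathrm{SDP}_t)$. It also shows that the vectors have unit length and satisfy every constraint except possibly (3), because those constraints involve at most six indices.

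Constraint (3) is clear for a space. For a department $i$,

$$\sum_{j\ne i}(x_{ij}+x_{ji})+2(m-1)=-\sigma_{b(i)}\sum_bn_b\sigma_b=-\frac m{2h}\,\sigma_{b(i)}\,\ell'.$$

By Lemma 5.1, $E$ vanishes on the square of this function, which proves (3).

By Theorem 1.1, $D_{ij}=E(f_{ij})$ with $f_{ij}=\frac1{4m}\sum_k(x_{ki}-x_{kj})^2$. Spaces contribute nothing to this sum, so $\|f_{ij}\|\le2$. Also $f_{ij}$ vanishes wherever $\sigma_{b(i)}=\sigma_{b(j)}$. Hence path edges within a block have $D_{ij}=0$. The other $2h-1$ path edges have $f_{ij}(\sigma^*)=0$, so $D_{ij}=O(1/m)$ by Lemma 5.3. $\square$

## 5 Rounding the relaxation

We now show that the two sources of error add up and do not multiply. All implied constants in Theorem 6 and its proof are absolute.

**Theorem 6** *For all $m\ge1$ and $d\ge2$, we have $G_m(d)=O(m+\sqrt{\log d})$.*

We use three known results.

**(A) Symmetric rounding** (the Min UnCut rounding of [1, Section 2]). Let $X=-X$ be a finite set of unit vectors on which $\delta$ satisfies the triangle inequality, and let $\omega_{uv}\ge0$. There is $\sigma\colon X\to\{\pm1\}$ with $\sigma(-u)=-\sigma(u)$ and

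$$\sum\omega_{uv}\mathbf 1[\sigma(u)\ne\sigma(v)]\le O\big(\sqrt{\log|X|}\big)\sum\omega_{uv}\,\delta(u,v).$$

**(B) Tournaments** ([16, Theorem 1], where an independent proof by Denktaş is also credited). For any signs $\sigma_{ij}=-\sigma_{ji}$ and weights $\omega_{ij}\ge0$ on $[d]$, there is a permutation $\pi$ with

$$\sum_{i<j}\omega_{ij}|\pi(i)-\pi(j)|\le\sum_{i<j}\omega_{ij}\big(1+|\{k\ne i,j:\sigma_{ki}\ne\sigma_{kj}\}|\big).$$

**(C) Random partitions** ([7, 11]; see [18, Lemma 3.1]). For every finite semimetric $D$ and $\Delta>0$, there is a random partition into sets of diameter at most $\Delta$ that separates any $i$ and $j$ with probability at most

$$O\Big(\frac{D_{ij}}\Delta\Big)\Big(1+\log\frac{|B(i,\Delta)|}{|B(i,\Delta/8)|}\Big).$$

Fix a feasible solution of the relaxation, with distances $D$. The first lemma applies the reduction of [16] to its vectors. It already proves Theorem 6 for $m=1$, where $D_{ij}\ge1$. For larger $m$ the additive term has to be removed.

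**Lemma 7** *For any weights $\omega_{ij}\ge0$, there is a permutation $\pi$ of $[d]$ with*

$$\sum_{i<j}\omega_{ij}|\pi(i)-\pi(j)|\le O\big(m\sqrt{\log d}\big)\sum_{i<j}\omega_{ij}(D_{ij}+1).$$

**Proof.** For $i<j\le d$ put $v_{ij}=x_{ij}$ and $v_{ji}=-x_{ij}$. Then $\delta(v_{ki},x_{ki})\le a_{ki}$. By (4), (7) and Theorem 1.1,

$$\sum_{k\in[d]\setminus\{i,j\}}\delta(v_{ki},v_{kj})\le mD_{ij}+2(m-1).$$

Apply (A) with weight $\omega_{ij}$ on each pair $(v_{ki},v_{kj})$, and then apply (B). $\square$

The second lemma handles sets that slightly exceed the capacity of a column.

**Lemma 8** *Let $Q\subseteq[d]$ have $m+e$ elements, where $1\le e\le\sqrt m$. There is a random partition of $Q$ into two sets of size at most $m$ that separates any $i,j\in Q$ with probability at most $4mD_{ij}$.*

**Proof.** It suffices to choose one of the sets, $A$, with $e\le|A|\le m$. All balls in this proof are intersected with $Q$. Put $r_0=1/(2m)$.

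Suppose that $|B(u,r_0)|\ge e$ for some $u\in Q$. Take $A=B(u,r)$ with $r$ uniform in $[r_0,2r_0)$. Then $|A|\le m$ by Theorem 1.2, and the separation probability is at most $2mD_{ij}$.

Otherwise choose a uniform $e$-subset $F\subseteq Q$ and, independently, a uniform $r\in[0,r_0]$. Let $A=\bigcup_{u\in F}B(u,r)$, so that $e\le|A|\le e^2\le m$. A ball $B(u,r)$ can separate $i$ from $j$ only if $u\in B(i,r_0)\cup B(j,r_0)$, and there are fewer than $2e$ such points. Each lies in $F$ with probability at most $e/m$, and its ball separates the pair with probability at most $2mD_{ij}$. The total is at most $4e^2D_{ij}\le4mD_{ij}$. $\square$

**Proof.** (of Theorem 6) Let $z=\sum_{i<j}w_{ij}D_{ij}$. We construct a random layout of expected cost $O(m+\sqrt{\log d})\,z$.

*Parts.* Let $J=1+\lfloor\frac14\log_8m\rfloor$, and choose $\Delta$ uniformly from $\{1,8,\dots,8^{J-1}\}$. Thus $1\le\Delta\le m^{1/4}$. Use (C) to partition $[d]$ into *parts* of diameter at most $\Delta$. By Theorem 1.3, each part has at most $12m\Delta$ elements.

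Let $I_{ij}$ indicate that $i$ and $j$ lie in different parts. As in [11], the logarithms in (C) telescope over the scales, so

$$\mathbb E[\Delta I_{ij}]\le O(D_{ij})\Big(1+\frac{\log(12m^{5/4})}J\Big)=O(D_{ij}).\tag{16}$$

*Ordering the parts.* Condition on $\Delta$ and the parts. For distinct parts $P,P'$, spread the total $w$-weight between them evenly over all pairs in $P\times P'$. Call the resulting weights $\omega$, with $\omega=0$ inside parts. Then

$$\sum\omega_{ij}(D_{ij}+1)\le\sum w_{ij}I_{ij}(D_{ij}+3\Delta).$$

Take $\pi$ from Lemma 7. Choose independent uniform representatives $r_P\in P$, and order the parts by $\pi(r_P)$.

Given $r_P$ and $r_{P'}$, the expected total size of the parts strictly between $P$ and $P'$ equals the number of departments outside $P\cup P'$ that $\pi$ places between the two representatives. This is at most $|\pi(r_P)-\pi(r_{P'})|$.

Let $N_{ij}$ be the total size of the parts from that of $i$ to that of $j$, both included. The two end parts contribute at most $24m\Delta$. Taking all expectations and using (16), we get

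$$\mathbb E\sum w_{ij}I_{ij}N_{ij}\le O\big(m\sqrt{\log d}\big)\,\mathbb E\sum w_{ij}I_{ij}(D_{ij}+\Delta)=O\big(m\sqrt{\log d}\big)\,z.\tag{17}$$

*Cells and pieces.* Apply (C) independently with diameter $1/(2\sqrt m)$, and intersect the resulting sets with the parts to obtain *cells*. By Theorem 1.2, balls of this radius have at most $m+\sqrt m$ elements, and so do the cells. This step separates $i$ and $j$ with probability $O(\sqrt m\log(2m))D_{ij}$.

Split every cell with more than $m$ elements by Lemma 8. Call the resulting sets, together with the unsplit cells, *pieces*.

*The layout.* List the pieces part by part, keeping the two pieces of a split cell consecutive. Put each piece into the current column if it fits, and otherwise open the next column. This is a feasible layout.

Any two consecutive columns hold more than $m$ departments together. Hence two departments in a run of consecutive pieces of total size $N$ are at distance at most $2N/m+2$. The distance between $i$ and $j$ is therefore at most

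- $2N_{ij}/m+2$ if they lie in different parts;
- $26m^{1/4}$ if they lie in different cells of one part;
- $1$ if they lie in different pieces of one cell;
- $0$ otherwise.

By (16), (17) and the separation probabilities above, the expected cost is

$$O\big(\sqrt{\log d}+m^{3/4}\log(2m)+m\big)\,z=O\big(m+\sqrt{\log d}\big)\,z.\qquad\square$$

It remains to insert the known gaps for uniform sparsest cut. The preprint [19] shows that $\Gamma(\nu)=\Omega(\sqrt{\log\nu}/(\log\log\nu)^3)$ for infinitely many $\nu$, nearly matching the upper bound of [5]. Kane and Meka [17, Theorem 1.5] prove a gap for the SDP strengthened by Sherali–Adams constraints. Their local distributions provide $\ell_1$ embeddings of small subsets. So for every fixed $t$, we have $\Gamma_t(\nu)\ge\exp(\Omega(\sqrt{\log\log\nu}))$ for infinitely many $\nu$.

**Corollary 9**

1. *For infinitely many $d$ and all $1\le m\le d/2$, with absolute implied constants,*
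$$\Omega\Big(m+\frac{\sqrt{\log d}}{(\log\log d)^3}\Big)\le G_m(d)\le O\big(m+\sqrt{\log d}\big).$$
2. *For fixed $m$ and $t$, we have $G_{m,t}(d)\ge\exp(\Omega(\sqrt{\log\log d}))$ for infinitely many $d$.*
3. *For fixed $t$ and $\sqrt{\log d}\le m\le d/2$, we have $G_{m,t}(d)=\Theta(m)$.*

**Proof.** For part 1 take $d=\nu^5$ with $\nu$ from the sequence in [19]. Theorem 4 gives the term $\Omega(m)$. If $m\le\nu$, Theorem 2 gives the second term, and if $m>\nu$ the first term dominates. The upper bound is Theorem 6. Part 2 follows from Theorem 2 and [17], and part 3 from Theorems 4 and 6. $\square$

## 6 Conclusions and future work

The semidefinite relaxation of [2] has no constant worst-case guarantee for any number of rows, and cutting planes on boundedly many departments and spaces cannot provide one. Its ratio is always $O(m+\sqrt{\log d})$. The dependence on $m$ is optimal, and by [19] the dependence on $d$ is optimal up to a factor $O((\log\log d)^3)$. The preprint [19] enters only in Corollary 9.1, and the preprint [16] only in the upper bounds. Any improved lower bound on $\Gamma$ carries over through Theorem 2.

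These results are asymptotic and do not conflict with the small gaps observed in [2]. It would be useful to find double-row instances of practical size with large gaps, and (11) offers a way to generate candidate solutions. We also leave open the growth of $G_{m,t}(d)$ for fixed $m$ and large fixed $t$, where our bounds remain far apart.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In Proceedings of STOC, 2005.

[2] M.F. Anjos, A. Fischer, and P. Hungerländer. Solution approaches for equidistant double- and multi-row facility layout problems. Les Cahiers du GERAD G–2015–06, 2015.

[3] M.F. Anjos, A. Kennings, and A. Vannelli. A semidefinite optimization approach for the single-row layout problem with unequal dimensions. Discrete Optimization, 2:113–122, 2005.

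[4] M.F. Anjos and A. Vannelli. Computing globally optimal solutions for single-row layout problems using semidefinite programming and cutting planes. INFORMS Journal on Computing, 20:611–617, 2008.

[5] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. Journal of the ACM, 56(2), 2009.

[6] A.Z. Broder, M. Charikar, A.M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. Journal of Computer and System Sciences, 60:630–659, 2000.

[7] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. SIAM Journal on Computing, 34:358–372, 2004.

[8] M. Charikar, M.T. Hajiaghayi, H. Karloff, and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. Algorithmica, 56:577–604, 2010.

[9] N.R. Devanur, S. Khot, R. Saket, and N. Vishnoi. Integrality gaps for sparsest cut and minimum linear arrangement problems. In Proceedings of STOC, 2006.

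[10] M. Deza and M. Laurent. Geometry of Cuts and Metrics. Springer, 1997.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. Journal of Computer and System Sciences, 69:485–497, 2004.

[12] U. Feige and J.R. Lee. An improved approximation ratio for the minimum linear arrangement problem. Information Processing Letters, 101:26–29, 2007.

[13] D.H. Gottlieb. A certain class of incidence matrices. Proceedings of the American Mathematical Society, 17:1233–1237, 1966.

[14] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. Computational Complexity, 10:139–154, 2001.

[15] P. Hungerländer and F. Rendl. A computational study and survey of methods for the single-row facility layout problem. Computational Optimization and Applications, 55:1–20, 2013.

[16] A. Janfaza and M. Qaempanah. Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378, 2026.

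[17] D. Kane and R. Meka. A PRG for Lipschitz functions of polynomials with applications to sparsest cut. In Proceedings of STOC, 2013. Theorem numbering as in arXiv:1211.1109.

[18] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. Journal of the European Mathematical Society, 9:253–275, 2007.

[19] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math, September 2026.
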